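# THE PRICE OF RECALL IN DEC-POMDPS: A MATCHING NUMBER GOVERNS LOCAL OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of memoryless agents can learn a locally optimal policy of a weakly revealing DEC-POMDP from polynomially many episodes. We ask which kinds of memory preserve this guarantee. Join each agent to the time steps whose observations can affect her current action, and let $\nu$ be the size of the largest matching in any of these bipartite graphs. Suppose that states, actions and observations take $q\ge5$ values and that each agent recalls a bounded number of items at a time. For every such pattern of recall, we show that the sample complexity lies between $(q-3)^{\nu}$ and $q^{\nu}$, up to polynomial factors. Thus fixed windows of past observations are learnable with polynomially many episodes under arbitrarily coupled dynamics. In contrast, letting each agent recall her own last action restores the curse of multiagency, as does giving memoryless agents distinct sensor delays.

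## 1 INTRODUCTION

In a decentralized partially observable Markov decision process (DEC-POMDP), $n$ agents act on private observations and maximize a common return. Learning a globally optimal policy can take exponentially many episodes in $n$. The paper *Provable Learning for DEC-POMDPs: Factored Models and Memoryless Agents*, cited here as [PL], shows that **local optimality** is cheaper. If the agents are memoryless and their sensors are weakly revealing, polynomially many episodes suffice to find a joint policy that no single agent can noticeably improve.

Agents in applications stack recent frames, feed their previous action back as an input, or receive readings late. Section 5 of [PL] remarks, without proof, that its guarantee extends to windows of recent observations and actions. This leads to our question:

*What may the agents remember before the curse of multiagency returns?*

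The size of each agent's memory does not settle the matter. What matters is how many different moments the team can report on at once, with a different agent reporting each moment. We call this the **recall number** $\nu$ (Definition 3.2). For horizon $H$, it takes the following values.

| What an agent's action may depend on | Recall number $\nu$ |
|---|---|
| The current observation | $1$ |
| The last $L$ observations | $\min\{n,L,H-1\}$ |
| The current observation and her own last action | $\min\{n,H-1\}$ |
| The same, with memory wiped every $B$ steps | at most $B$ |
| One observation, delayed by $d_m\le H-2$ steps for agent $m$ | the number of distinct delays |

**Our Contribution:**

1. We give an algorithm whose sample complexity is $\max\{S,A\}^{\nu}$ times a polynomial in the model parameters and the number of memory contents of one agent (Theorem 4.1). Here $S$ counts states and $A$ counts the actions of one agent. To our knowledge, this is the first bound polynomial in $n$ and $H$ for observation windows under general dynamics.
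2. We prove a lower bound exponential in $\nu$ for *every* pattern of recall (Theorem 3.1). In particular, the extension suggested in [PL] fails for windows of length two.
3. We show that a different kind of experiment is needed even when $\nu=2$. Learning a best response while the teammates keep to their policies, as in [PL], can take exponentially many episodes (Proposition 4.2).

## 2 RELATED WORK

**Learning POMDPs.** Jin et al. (2020) and Liu et al. (2022a) obtain polynomial sample complexity under revealing conditions. The extension to games by Liu et al. (2022b) scales with the joint action and observation spaces. Altabaa and Yang (2024) bound sample complexity through separating sets in the information structure. They study global optimality, whereas the recall number concerns unilateral deviations.

**Learning DEC-POMDPs.** The closest result is Theorem 5.1 of [PL], for memoryless agents. Its outer loop is the coordinate ascent of Song et al. (2022), which we also use; see also Nair et al. (2003). Liu and Zhang (2023) assume that agents share information. Jordan and Kamgarpour (2026) learn window policies with quasi-polynomial complexity and no exponential dependence on $n$. They allow deviations with full memory, but require decoupled dynamics, filter stability and concentrability. We make none of these three assumptions and, like [PL], consider deviations within the policy class.

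**Borrowed Techniques.** Evaluating many policies on shared random seeds is due to Kearns et al. (1999) and Ng and Jordan (2000). Counting the transitions that a policy class can reach in a deterministic model underlies the spanning capacity of Jia et al. (2023). Our exploration rule follows R-max (Brafman and Tennenholtz, 2002). Identifying a hidden variable from three views goes back to Kruskal (1977), with robust versions by Anandkumar et al. (2012) and Bhaskara et al. (2014). We prove the variant we need, which tolerates arbitrarily rare states. The lower bound uses a quadratic scoring rule (Brier, 1950).

## 3 PROBLEM FORMULATION

### 3.1 PRELIMINARY

**Partially Observable Model:** There are $n\ge3$ agents, $H\ge2$ steps and $S$ hidden states. Each agent has $A$ actions and $O$ observations. The initial state has an unknown law. Given $s_h$, the observations $o_{h,m}\sim\mathbb O_{h,m}(\cdot\mid s_h)$ are drawn independently for $m\in[n]$. The joint action $\mathbf a_h$ produces $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,\mathbf a_h)$. Both kernels are unknown, and $\mathbb T_h$ may depend on the joint action arbitrarily.

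The rewards $r_{h,m}(o_{h,m})\in[0,1]$ are known functions. We normalize the value of a product policy to

$$V^{\pi}=\frac1{nH}\,\mathbb E_\pi\sum_{h=1}^H\sum_{m=1}^n r_{h,m}(o_{h,m})\in[0,1].$$

During training, the learner sees all observations and actions.

**Assumption 3.1** (Weakly Revealing, as in [PL]). *Every $O\times S$ matrix $\mathbb O_{h,m}$ has $S$-th singular value $\sigma_S(\mathbb O_{h,m})\ge\alpha>0$.*

The columns are probability vectors, so $\alpha\le1$.

**Definition 3.1** (Recall Pattern). *A recall pattern consists of sets $W_{h,m}\subseteq[h]$ and $U_{h,m}\subseteq[h-1]$. The class $\Pi_m$ contains all policies that draw $a_{h,m}$ from a distribution depending only on $h$, $(o_{t,m})_{t\in W_{h,m}}$ and $(a_{t,m})_{t\in U_{h,m}}$. We write $\Pi=\prod_m\Pi_m$. The memory size is $\Lambda=\max_{h,m}O^{|W_{h,m}|}A^{|U_{h,m}|}$.*

An observation can also affect a later action through recalled actions. The steps whose observations can affect $a_{h,m}$ in either way form the set

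$$D_{h,m}=W_{h,m}\cup\bigcup_{t\in U_{h,m}}D_{t,m}.$$

**Definition 3.2** (Recall Number). *The bipartite graph $G_h$ joins agent $m$ to step $t$ when $t\in D_{h,m}$. The recall number $\nu$ is the largest size of a matching in any of $G_1,\dots,G_{H-1}$.*

We omit $G_H$ because the last action affects no reward.

**Learning Target:** A policy $\pi\in\Pi$ is an *$\epsilon$-local optimum* if $V^{\mu,\pi_{-i}}\le V^\pi+\epsilon$ for all $i\in[n]$ and $\mu\in\Pi_i$. Each decision rule is consulted once per episode, so a randomized $\mu$ is a mixture of deterministic members of $\Pi_i$. It therefore suffices to check deterministic deviations.

### 3.2 HARDNESS RESULT FOR EVERY RECALL PATTERN

**Theorem 3.1.** *Fix a recall pattern with $\nu\ge3$ and an integer $q\ge5$. There are $\alpha,\epsilon\ge1/\mathrm{poly}(q,H)$ and a family of DEC-POMDPs with $S=A=O=q$, satisfying Assumption 3.1, with the following property. Any algorithm that uses at most $K$ episodes and returns an $\epsilon$-local optimum with probability at least $3/4$ on every member has*

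$$K\ge\tfrac12(q-3)^{\nu-2}-8.$$

*This holds even if the learner knows the sensors, sees the states and controls the agents centrally during training.*

The proof is in Appendix A. Small rewards force the matched agents, in every local optimum, to report what they saw at their matched steps. Another agent can choose the states at those steps. Her unilateral deviations then reach exponentially many joint actions, any of which might hide a prize.

**Remark 3.1.** The windows proposed in [PL] contain the last $L$ observations and $L-1$ actions. For every $L\ge2$ they have $D_{h,m}=[h]$, so they require $2^{\Omega(\min\{n,H\})}$ episodes already at $q=5$. For agents acting on one delayed observation, Theorem 3.1 holds with perfect sensors, that is, with $\alpha=1$.

## 4 LEARNING DEC-POMDP WITH LIMITED RECALL

### 4.1 FEW JOINT ACTIONS PER SEED

A *seed* fixes the randomness of one simulated episode. It consists of the following independent draws:

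- an initial state;
- an observation $\omega_{h,m}(s)\sim\mathbb O_{h,m}(\cdot\mid s)$ for every $h,m,s$;
- a uniform number for each step, which selects the next state by inverting the cumulative distribution.

A seed and a deterministic joint policy determine a trajectory. For a random seed, this trajectory has the correct law.

**Proposition 4.1.** *Fix a seed, an agent $i$ and deterministic policies $\pi_{-i}$. As $\mu$ ranges over the deterministic policies of agent $i$, the trajectories of $(\mu,\pi_{-i})$ contain at most $A\max\{S,A\}^{\nu}$ distinct joint actions at each step $h<H$.*

Thus few transition probabilities are needed to evaluate all of an agent's deviations. It remains to build a simulator without ever seeing a state.

### 4.2 ACHIEVING LOCAL OPTIMALITY

For $\epsilon,\delta\in(0,1)$, set

$$\kappa=\frac{\epsilon\alpha}{100nHS},\qquad \tau=\frac{\kappa\epsilon}{32S^2H^2},\qquad \eta=\frac{\alpha^3\tau\kappa}{28S}.\tag{1}$$

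The sample sizes $N_0,N_1,N_2$ are specified in Appendix B.4. We write $M^\dagger$ for the pseudoinverse of $M$ and $e_o$ for a standard basis vector.

**Algorithm Description:** Algorithm 1 keeps a list $\Psi$ of joint policies. Let $\rho$ follow a uniformly random member of $\Psi$. Each phase builds a surrogate model in three steps.

- *Calibrate the sensors.* Run $\rho$ for $N_0$ episodes. For each $h$, fit a distribution $\hat w_h$ on $S$ labels and stochastic matrices $\hat{\mathbb O}_{h,m}$, with $\sigma_S(\hat{\mathbb O}_{h,m})\ge\alpha$ for $m\le3$. Require the fitted law of every three agents' observations to be within $\eta/2$ of the empirical law in $\ell_1$. Call a label $s$ *known* at step $h$ if $\hat w_h(s)\ge\tau$, and then put
$$f_{h,s}(o)=(\hat{\mathbb O}_{h,1}^\dagger)_{s,o}/\hat w_h(s).$$

- *Measure transitions on demand.* When an entry $(h,\mathbf a)$ with $h<H$ is first needed, play $N_2$ episodes that follow $\rho$ before step $h$ and take $\mathbf a$ at step $h$. For each known $s$, let $\hat y_s$ be the average of $f_{h,s}(o_{h,1})e_{o_{h+1,1}}$. Look for a distribution $\hat p$ on the known labels of step $h+1$ such that
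$$\|\hat{\mathbb O}_{h+1,1}\hat p-\hat y_s\|_1\le5\kappa.\tag{2}$$
If one exists, set $\hat{\mathbb T}_h(\cdot\mid s,\mathbf a)=\hat p$. Otherwise *flag* $(h,s,\mathbf a)$.

- *Form the surrogate.* Its states are the known labels and its kernels are $\hat{\mathbb O}$ and $\hat{\mathbb T}$. Its initial law is $\hat w_1$, with the mass of unknown labels moved to one known label. An episode that meets a flag stops with total return $1$. Other episodes receive the usual normalized return.

**Technical Challenge and Insights:** Memoryless teammates can be averaged into a transition kernel on $S$ states, which is how [PL] proceeds. With recall, their memories become part of an exponentially large hidden state. We simulate those memories and ask the environment only about the joint actions that occur in the simulation. The flag test lets us do so without knowing the sensors at undiscovered states.

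---
**Algorithm 1** Seeded Coordinate Ascent

1. Initialize $\Psi$ with any deterministic policy in $\Pi$.
2. Start a phase: calibrate, discard all measured transitions, and choose any deterministic $\pi\in\Pi$.
3. Sweep through $i=1,\dots,n$:
   - Draw $N_1$ fresh seeds of the surrogate.
   - For every deterministic $\mu\in\Pi_i$, compute the average return $\bar V(\mu)$ of $(\mu,\pi_{-i})$ on these seeds.
   - If $\max_\mu\bar V(\mu)>\bar V(\pi_i)+\epsilon/4$, replace $\pi_i$ by a maximizer.
4. If the sweep changed $\pi$, go to line 3.
5. Run $\pi$ on $N_1$ fresh seeds. If at most a fraction $\epsilon/4$ meet a flag, **return** $\pi$.
6. Add $\pi$ to $\Psi$ and go to line 2.
---

**Theorem 4.1.** *Under Assumption 3.1, for every recall pattern, Algorithm 1 returns a deterministic $\epsilon$-local optimum with probability at least $1-\delta$. The number of episodes is at most*

$$\max\{S,A\}^{\nu}\cdot\Lambda\cdot\mathrm{poly}\big(n,H,S,A,O,\alpha^{-1},\epsilon^{-1},\log\delta^{-1}\big).$$

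*For windows of $L$ observations, the first two factors can be replaced by $(SO)^L$.*

**Remark 4.1.** Every real episode executes a deterministic product policy in $\Pi$, so the agents never communicate within an episode. The proof uses the revealing condition for only three agents.

**Corollary 4.1.** *Consider a family of recall patterns in which $|W_{h,m}|+|U_{h,m}|$ is bounded by a constant.*

1. *Local optima are learnable with sample complexity polynomial in $n,H,S,A,O,\alpha^{-1},\epsilon^{-1}$ if and only if $\nu$ is bounded on the family.*
2. *For fixed $S=A=O\ge5$, they are learnable with sample complexity polynomial in the remaining parameters if and only if $\nu=\mathcal O(\log(nH))$.*

When $S=A=O=q\ge\max\{\nu,5\}$, the ratio $q^\nu/(q-3)^\nu$ is bounded. For these patterns, at the $\alpha$ and $\epsilon$ of Theorem 3.1, the sample complexity is then $q^\nu$ up to polynomial factors.

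### 4.3 HARDNESS RESULT FOR FROZEN TEAMMATES

Algorithm 1 overrides the teammates for one step in order to repeat a joint action. A best-response routine that never overrides them can fail.

**Proposition 4.2.** *Let $\ell=\min\{n,H\}-1$, and let every agent recall her last two observations. There are fixed policies $\pi_{-1}$ and a family of DEC-POMDPs with $S=2$, $A=O=4$ and $\alpha=1/\sqrt2$ with the following property. Any learner whose episodes all use $\pi_{-1}$ needs $\Omega(2^{\ell/2}/\sqrt\ell)$ episodes to find a $1/(2H)$-best response for agent $1$ with probability $3/4$.*

## 5 CONCLUSION AND DISCUSSION

**Conclusion and Summary:** For agents that recall boundedly many items, a matching number determines the exponential part of the cost of local optimality. Observation windows keep this number small because all agents remember the same moments. Action feedback and unequal delays let different agents remember different moments. Wiping memory periodically removes the exponential dependence on $n$ caused by action feedback.

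**Open Directions:** Our guarantee is statistical, and we have not optimized its polynomial factor or its running time. The upper bound uses conditional independence of the sensors, and we do not know whether it survives arbitrary correlation. For general patterns, the lower bound takes $\alpha$ inverse polynomial, so constant $\alpha$ may admit a finer classification. The best dependence on $\Lambda$ is also open.

# Appendix

## A PROOF OF THEOREM 3.1

### A.1 THE INSTANCES

Choose $h^*<H$ and a matching $(m_0,t_0),\dots,(m_{\nu-1},t_{\nu-1})$ in $G_{h^*}$, ordered by increasing step. Put $k=\nu-2$, so that $2\le t_1<\dots<t_k<h^*$. Call $m_0$ the *writer* and $m_1,\dots,m_k$ the *recorders*. Set

$$p=q-3,\quad\lambda=\frac1{4k},\quad\theta=\frac1{4000k^2p^3},\quad\beta=\frac\theta{224k},\quad\alpha=\frac\theta H,\quad\epsilon=\frac{\beta\theta}{kH}.$$

**States and actions.** Let $X$ consist of $p$ equally spaced *symbols* in $[-1,1]$, including both endpoints. The states are the symbols and three states $\mathsf P,\mathsf N,\mathsf B$, which are absorbing until step $h^*$. The actions are the symbols and three equivalent *idle* actions. The initial state is a fixed symbol.

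**Transitions before $h^*$.** From a symbol $x$ at step $h<h^*$, apply the following stages in order. The state stays the same unless a stage changes it.

1. *Audit, if $h\in\{t_1,\dots,t_k\}$.* With probability $\lambda$ the state is absorbed. It then becomes $\mathsf P$ with probability $(1+x)/2$ and $\mathsf N$ otherwise.
2. *Write, if $h+1\in\{t_1,\dots,t_k\}$ and the state is not absorbed.* If the writer plays a symbol, she *overwrites* the state with it. If she idles, the state becomes $\mathsf B$ with probability $\lambda$ and a uniform symbol otherwise.

**Payoff.** Let $b=1$ if $s_{h^*}=\mathsf P$, let $b=-1$ if $s_{h^*}=\mathsf N$, and let $b=0$ otherwise. The *report* $z_j$ is recorder $j$'s action at step $h^*$, with idling read as $0$. Her score is $g_j=2bz_j-\lambda z_j^2$, so $|g_j|\le3$.

In the instance $M_\varnothing$, the team wins with probability

$$\frac18+\frac14\mathbf 1\{s_{h^*}=\mathsf B\}+\frac\beta k\sum_{j=1}^kg_j\ \in\ [0,\tfrac12].$$

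For $\mathbf x\in X^k$, the instance $M_{\mathbf x}$ differs only in that the reports $\mathbf z=\mathbf x$ win with certainty. A win sets $s_{h^*+1}=\mathsf P$ and a loss sets $s_{h^*+1}=\mathsf N$. Every agent sees this state and receives reward $1$ for $\mathsf P$. There are no other rewards, so $V^\pi=\mathbb P_\pi(\mathrm{win})/H$.

**Sensors.** Recorder $j$ sees $s_{t_j}$ exactly. Every remaining sensor *fires* with probability $\alpha$ and shows the state, and otherwise shows an independent uniform state. Its matrix $\alpha I+(1-\alpha)\mathbf 1\mathbf 1^\top/q$ has least singular value $\alpha$.

### A.2 LOCAL OPTIMA OF $M_\varnothing$

Let $\pi$ be an $\epsilon$-local optimum of $M_\varnothing$. Let $E$ be the event that the writer overwrites at least once. Only she affects the states up to step $h^*$, so $\mathbb P_\pi(E)$ depends only on her policy.

**Lemma A.1.** $\mathbb P_\pi(E)\le\theta$.

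*Proof.* Attach an independent coin with heads probability $\lambda$ to each of the $2k$ stages. Use the same coins under $\pi$ and under the deviation in which the writer always idles. The deviation reaches $\mathsf B$ exactly when the first head belongs to a write stage. Hence it reaches $\mathsf B$ whenever $\pi$ does.

Condition on the first overwrite under $\pi$ occurring at a given stage. All earlier coins are then tails, and the current and later coins are independent of the conditioning. With probability at least $\lambda(1-2k\lambda)=\lambda/2$, the current coin is the only head. In that case only the deviation reaches $\mathsf B$.

The deviation changes the expected score term by at most $6\beta$. Local optimality gives

$$\frac\lambda8\,\mathbb P_\pi(E)-6\beta\le H\epsilon\le\beta,$$

so $\mathbb P_\pi(E)\le224k\beta=\theta$. ∎

For $x\in X$, let $\mathrm{err}_j(x)$ be the probability that recorder $j$ reports $z_j\ne x$ when she sees $x$ at step $t_j$ and independent uniform noise at all other steps up to $h^*$.

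**Lemma A.2.** *For all $j\in[k]$ and $x\in X$, we have $\mathrm{err}_j(x)\le1/(20k)$.*

*Proof.* Consider an ideal process in which the writer always idles and recorder $j$'s noisy sensors never fire. For any policy of recorder $j$, couple it with the real process. The states and her history agree through step $h^*$ except with probability $\mathbb P_\pi(E)+\alpha H\le2\theta$. Her expected score therefore differs by at most $12\theta$ between the two processes.

In the ideal process, $z_j$ and $b$ are independent given $s_{t_j}$. Later symbols are uniform and have mean zero, so $\mathbb E[b\mid s_{t_j}=x]=\lambda x$. Hence

$$\mathbb E[g_j\mid s_{t_j}=x]=\lambda x^2-\lambda\,\mathbb E[(z_j-x)^2\mid s_{t_j}=x].$$

The best report after seeing $x$ is thus $x$. After $\mathsf P,\mathsf N,\mathsf B$, the best reports are $1,-1,0$, respectively.

This truthful rule is available in $\Pi_{m_j}$. Since $t_j\in D_{h^*,m_j}$, there are steps $u_1<\dots<u_c=h^*$ with $t_j\in W_{u_1,m_j}$ and $u_i\in U_{u_{i+1},m_j}$ for $i<c$. The recorder plays her intended report at $u_1$ and copies it along this chain. Doing so affects no state up to $h^*$ and no other score.

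In the ideal process, $\mathbb P(s_{t_j}=x)\ge(1-2k\lambda)/p=1/(2p)$. A wrong report is at distance at least $1/p$ from $x$. The truthful rule therefore gains at least $\mathrm{err}_j(x)/(8kp^3)$ in ideal expected score. By local optimality,

$$\frac\beta k\Big(\frac{\mathrm{err}_j(x)}{8kp^3}-24\theta\Big)\le H\epsilon=\frac{\beta\theta}k.$$

This gives $\mathrm{err}_j(x)\le200kp^3\theta=1/(20k)$. ∎

### A.3 COMPLETING THE PROOF

Keep $\pi$ as above. In $M_{\mathbf x}$, let the writer deviate by playing $x_j$ at step $t_j-1$ for each $j$. The reports equal $\mathbf x$ unless an audit absorbs the state, a recorder's noisy sensor fires, or a recorder errs. The deviation wins with probability at least

$$1-k\lambda-k\theta-\tfrac1{20}\ge0.69.$$

The policy $\pi$ wins in $M_{\mathbf x}$ with probability at most $1/2+\mathbb P_\pi(\mathbf z=\mathbf x)$. The law of $\mathbf z$ is the same in every instance, so this is at most $5/8$ for all but at most eight vectors $\mathbf x$. Since $H\epsilon<0.06$, the policy $\pi$ is an $\epsilon$-local optimum of at most eight of the instances $M_{\mathbf x}$.

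Now run the learner on $M_\varnothing$ and draw $\mathbf x$ uniformly and independently. Its run on $M_{\mathbf x}$ can be coupled to be identical unless one of its $K$ report vectors equals $\mathbf x$. Its failure probability on $M_{\mathbf x}$, averaged over $\mathbf x$, is therefore at least $3/4-(K+8)/p^k$. This must be at most $1/4$, so $K\ge p^k/2-8$. ∎

If $D_{h^*,m_j}=\{t_j\}$ for all recorders, their reports cannot depend on their other observations. Lemma A.1 does not use the writer's sensor. All sensors may then be perfect, which proves the last claim of Remark 3.1.

## B SUPPLEMENTARY DETAILS FOR SECTION 4

### B.1 PROOF OF PROPOSITION 4.1

König's theorem states that a bipartite graph has a vertex cover whose size equals that of its largest matching. Hence there are $C\subseteq[n]$ and $Z\subseteq[h]$ with $|C|+|Z|\le\nu$ such that $D_{h,m}\subseteq Z$ for every $m\notin C$.

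The seed makes each observation $o_{t,m}=\omega_{t,m}(s_t)$ a fixed function of $s_t$. By induction on $h$, for $m\ne i$ the action $a_{h,m}$ is a function of $(s_t)_{t\in D_{h,m}}$ that does not depend on $\mu$. The joint action is therefore determined by $(s_t)_{t\in Z}$ and the actions of the agents in $C\cup\{i\}$. This leaves at most $S^{|Z|}A^{|C|+1}$ possibilities. ∎

Any vertex cover works in this argument. For windows of $L$ observations, taking $C=\varnothing$ and $Z$ to be the window gives the bound $AS^L$. Stopping trajectories at flags can only reduce the count.

### B.2 CALIBRATION

Fix a step and omit its index. Let $w$ be the law of the state under $\rho$.

**Lemma B.1.** *Suppose that the fitted and true laws of every three agents' observations are within $\eta$ in $\ell_1$. Then the known labels can be identified with distinct true states so that:*

1. *Every state with $w(s)\ge2\tau$ is known.*
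2. *For known $s$ and all $m$, we have $|\hat w(s)-w(s)|\le\tau$ and $\|\hat{\mathbb O}_m(\cdot\mid s)-\mathbb O_m(\cdot\mid s)\|_1\le\kappa$.*
3. *For known $s$, we have $|f_s|\le1/(\alpha\tau)$ and*
$$\sum_{s'}\big|w(s')\,\mathbb E[f_s(o_1)\mid s']-\mathbf 1\{s'=s\}\big|\le\kappa.$$

*Proof.* Put $\zeta=\eta/\alpha^2$. For a true state $s$, a label $t$ and $i\le3$, define

$$c^i_{st}=w(s)(\hat{\mathbb O}_i^\dagger\mathbb O_i)_{ts},\qquad d^i_{st}=\hat w(t)(\mathbb O_i^\dagger\hat{\mathbb O}_i)_{st}.$$

These pseudoinverses are left inverses, and their entries are at most $1/\alpha$ in absolute value.

Take distinct $i,j\le3$ and $m\notin\{i,j\}$. The vector $(\hat{\mathbb O}_i^\dagger)_{t,o_i}(\mathbb O_j^\dagger)_{s,o_j}e_{o_m}$ has $\ell_1$ norm at most $\alpha^{-2}$. Computing its expectation in both models by conditional independence gives

$$\big\|c^i_{st}\,\mathbb O_m(\cdot\mid s)-d^j_{st}\,\hat{\mathbb O}_m(\cdot\mid t)\big\|_1\le\zeta.\tag{3}$$

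Summing coordinates yields $|c^i_{st}-d^j_{st}|\le\zeta$. Substituting this into (3) shows that

$$|c^i_{st}|\,\|\mathbb O_m(\cdot\mid s)-\hat{\mathbb O}_m(\cdot\mid t)\|_1\le2\zeta\qquad\text{for }m\ne i.$$

Comparison with $d^3_{st}$ gives $|c^1_{st}-c^2_{st}|\le2\zeta$. Write $c=c^1$, and use $i=2$ when $m=1$. Then

$$|c_{st}|\,\|\mathbb O_m(\cdot\mid s)-\hat{\mathbb O}_m(\cdot\mid t)\|_1\le6\zeta\qquad\text{for all }m.\tag{4}$$

Next compare the expectations of $(\hat{\mathbb O}_1^\dagger)_{t,o_1}$ and of $(\mathbb O_2^\dagger)_{s,o_2}$ in the two models. Together with $|c_{st}-d^2_{st}|\le\zeta$, this gives

$$\Big|\sum_sc_{st}-\hat w(t)\Big|\le\zeta,\qquad\Big|\sum_tc_{st}-w(s)\Big|\le(S+1)\zeta.\tag{5}$$

Call an entry *strong* if $|c_{st}|>12\zeta/\alpha$. By (4), the corresponding columns of $\mathbb O_1$ and $\hat{\mathbb O}_1$ are less than $\alpha/2$ apart in $\ell_1$. Distinct columns of either matrix are at least $\alpha$ apart. So each row and each column of $c$ has at most one strong entry.

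The other entries of a row or column have total absolute value at most $12S\zeta/\alpha$. Put $\gamma=14S\zeta/\alpha=\tau\kappa/2$. By (5), the strong entry of column $t$ is within $\gamma$ of $\hat w(t)$, and that of row $s$ is within $\gamma$ of $w(s)$. Here a missing strong entry counts as zero.

Every known label $t$ therefore has a strong partner $s$, and we identify the two. A state with $w(s)\ge2\tau$ has a partner with $\hat w(t)\ge2\tau-2\gamma\ge\tau$, which proves claim 1.

For a known pair, the weights differ by at most $2\gamma\le\tau$, and $c_{st}\ge\tau/2$. Then (4) bounds the sensor error by $12\zeta/\tau\le\kappa$, which proves claim 2.

Finally, $w(s')\,\mathbb E[f_s(o_1)\mid s']=c_{s't}/\hat w(t)$. The sum in claim 3 is thus at most $2\gamma/\tau=\kappa$. The bound on $|f_s|$ follows from its definition. ∎

### B.3 ACCURACY OF THE SURROGATE

Assume that Lemma B.1 applies at every step. For an entry $(h,\mathbf a)$, put $y_s=\mathbb O_{h+1,1}\mathbb T_h(\cdot\mid s,\mathbf a)$. Since $\mathbf a$ is fixed, $o_{h,1}$ and $o_{h+1,1}$ are independent given $s_h$. Claim 3 then gives $\|\mathbb E\hat y_s-y_s\|_1\le\kappa$. Call the entry *accurate* if $\|\hat y_s-y_s\|_1\le2\kappa$ for all known $s$.

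**Lemma B.2.** *Let $(h,\mathbf a)$ be accurate, let $s$ be known, and put $p=\mathbb T_h(\cdot\mid s,\mathbf a)$. If $(h,s,\mathbf a)$ is not flagged, then $\|\hat p-p\|_1\le8\sqrt S\kappa/\alpha$. If it is flagged, then $p$ gives mass more than $\kappa$ to unknown states.*

*Proof.* In the first case, claim 2, inequality (2) and accuracy give $\|\mathbb O_{h+1,1}(\hat p-p)\|_1\le\kappa+5\kappa+2\kappa$. The singular value bound yields the claim.

For the second case, suppose that the unknown states have mass at most $\kappa$. Let $p'$ be $p$ conditioned on the known states, so $\|p'-p\|_1\le2\kappa$. Then $\|\hat{\mathbb O}_{h+1,1}p'-\hat y_s\|_1\le\kappa+2\kappa+2\kappa$. Thus $p'$ satisfies (2), and there is no flag. ∎

Let $\hat V^\pi$ be the surrogate value, and let $\hat F^\pi$ be the surrogate probability of meeting a flag.

**Lemma B.3.** *If all entries are accurate, every joint policy satisfies*

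$$\hat V^\pi-\hat F^\pi-\epsilon/16\le V^\pi\le\hat V^\pi+\epsilon/16.$$

*In the true model, it visits an unknown state with probability at least $\kappa(\hat F^\pi-\epsilon/16)$.*

*Proof.* Couple the two models up to and including the first flag. The initial laws have total variation distance at most $2S\tau$. At each step, the observations add at most $n\kappa/2$ to the probability of disagreement, and the transition adds at most $4\sqrt S\kappa/\alpha$. By (1), the total is at most $\epsilon/16$.

When the trajectories agree and meet no flag, their returns are equal. When they meet a flag, the surrogate return is $1$. This gives both inequalities.

The true trajectory meets a flag with probability at least $\hat F^\pi-\epsilon/16$. Applying Lemma B.2 at its first flag gives the last claim. ∎

### B.4 PROOF OF THEOREM 4.1

**Sample count.** Let the algorithm abort if calibration has no solution, if it exceeds $SH+1$ phases, or if a phase exceeds $9/\epsilon$ sweeps. It then draws at most $J=\lceil20nSH/\epsilon\rceil$ batches of seeds. An agent has at most $A^{H\Lambda}$ deterministic policies. Take

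$$N_1=\big\lceil128\epsilon^{-2}\ln(6JA^{H\Lambda}/\delta)\big\rceil.$$

By Proposition 4.1, the number of measured entries is at most

$$Q=JN_1HA\max\{S,A\}^{\nu}.$$

For a sufficiently large absolute constant $c_0$, take

$$N_0=\big\lceil c_0O^6\eta^{-2}\ln(nHSO/\delta)\big\rceil,\qquad N_2=\big\lceil c_0O^2(\alpha\tau\kappa)^{-2}\ln(QSO/\delta)\big\rceil.$$

The algorithm plays at most $(SH+1)N_0+QN_2$ episodes. Since $\nu\le n$ and $\ln\Lambda\le H\ln(OA)$, this is the stated bound. For observation windows, use the count $AS^L$ from Appendix B.1 and $\Lambda\le O^L$.

**Concentration.** We apply Hoeffding's inequality to three kinds of estimates.

First, with probability at least $1-\delta/3$, all empirical laws used in calibration are within $\eta/2$ of the truth. The true parameters are then a feasible fit, and Lemma B.1 applies in every phase.

Second, each measurement uses fresh episodes. Given the past, it is inaccurate with probability at most $\delta/(3Q)$. Hence all measured entries are accurate except with probability $\delta/3$.

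Third, we need a surrogate that is independent of the seeds. In the analysis, draw the data for every entry at the start of the phase, and replace each inaccurate entry by the exact vectors $y_s$. The resulting surrogate satisfies Lemma B.3 and is independent of the seeds drawn in that phase. The real run agrees with the run on this surrogate whenever all measured entries are accurate. In the latter run, the choice of $N_1$ makes every estimate in lines 3 and 5 correct to $\epsilon/16$, except with total probability $\delta/3$.

Assume from now on that none of these failures occurs.

**Correctness.** An accepted update raises $\hat V^\pi$ by more than $\epsilon/8$, so a phase has at most $9/\epsilon$ sweeps. After the last sweep,

$$\hat V^{\mu,\pi_{-i}}\le\hat V^\pi+3\epsilon/8\qquad\text{for all }i\text{ and }\mu\in\Pi_i.$$

If line 5 returns $\pi$, then $\hat F^\pi\le5\epsilon/16$. Lemma B.3 gives

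$$V^{\mu,\pi_{-i}}-V^\pi\le\frac\epsilon{16}+\frac{3\epsilon}8+\frac{5\epsilon}{16}+\frac\epsilon{16}<\epsilon.$$

**Termination.** If line 5 does not return, then $\hat F^\pi\ge3\epsilon/16$. By Lemma B.3, some currently unknown pair $(h,s)$ has probability at least $\kappa\epsilon/(8SH)$ under $\pi$.

In every later phase, $\Psi$ contains $\pi$ and has at most $2SH$ members. That pair then has probability at least $2\tau$ under $\rho$, so it is known by Lemma B.1. Each unsuccessful phase thus makes a new pair permanently known. There are $SH$ pairs, so the algorithm returns within $SH+1$ phases. ∎

### B.5 PROOF OF COROLLARY 4.1

Here $\Lambda$ is polynomial in $O$ and $A$, so both sufficiency claims follow from Theorem 4.1.

For necessity in claim 1, fix a pattern in the family and let $q\to\infty$ in Theorem 3.1. The quantities $\alpha^{-1}$ and $\epsilon^{-1}$ have degrees $3$ and $6$ in $q$. A polynomial sample bound therefore grows at most as $q^c$, with $c$ independent of the pattern. This forces $\nu\le c+2$.

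For claim 2, the lower bound is at least $2^{\nu-3}-8$, while $\alpha^{-1}$ and $\epsilon^{-1}$ are polynomial in $H$. A polynomial sample bound forces $\nu=\mathcal O(\log(nH))$. ∎

### B.6 PROOF OF PROPOSITION 4.2

Each agent observes the state $s_h\in\{0,1\}$ and an independent fair bit, so $\alpha=1/\sqrt2$. Let $\xi_h\in\{0,1\}^{n-1}$ collect the bits of agents $2,\dots,n$. Under $\pi_{-1}$, each of them plays her last two bits. The transition can thus read $\xi_{h-1}$ and $\xi_h$ from the joint action, with $\xi_0$ fixed arbitrarily.

Draw a uniform $\mathbf x\in\{0,1\}^\ell$ and independent uniformly random Boolean functions $F_1,\dots,F_{\ell-1}$ on $\{0,1\}^{n-1}$. Put $F_0=F_\ell=0$ and $s_1=0$. For $h\le\ell$, the transition computes

$$v_h=s_h\oplus F_{h-1}(\xi_{h-1}),\qquad s_{h+1}=\big(v_h\vee\mathbf 1\{a_{h,1}\ne x_h\}\big)\oplus F_h(\xi_h).$$

All agents receive reward $1$ at step $\ell+1$ if $s_{\ell+1}=0$, and there are no other rewards. Under $\pi_{-1}$, the team wins exactly when agent $1$ plays $\mathbf x$. The best response has value $1/H$.

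Let the learner use $K$ episodes, and run its output in one more. Compare with a reference process in which $s_2,\dots,s_\ell$ are independent fair bits and $s_{\ell+1}=1$. Reveal the functions $F_h$ only where they are evaluated. The two processes can then be coupled to agree until agent $1$ plays $\mathbf x$ or some $\xi_h$ repeats its value from an earlier episode.

The reference process is independent of $\mathbf x$. The probability of any win is therefore at most

$$(K+1)2^{-\ell}+\ell(K+1)^22^{-n}.$$

A successful learner wins the extra episode with probability at least $3/8$. Since $n>\ell$, this requires $K=\Omega(2^{\ell/2}/\sqrt\ell)$. ∎
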